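\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{Stochastic Maximum Principle for Well-Posed Fully Coupled FBS$\Delta$Es: Undiscounted Infinite Horizons, Lipschitz Coefficients and Nonconvex Control Domains}
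\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of fully coupled forward-backward stochastic difference equations (FBS$\Delta$Es) on a finite or infinite horizon. The coefficients are Lipschitz, the costs are locally Lipschitz with linearly growing Lipschitz constants, and the control domains are arbitrary closed sets. The only structural hypothesis is that the state equation is well posed, with a Lipschitz estimate, under square-summable additive perturbations. We show that this forces the effect of a perturbation to decay exponentially in time. We then prove a maximum principle in normal form that needs neither discounting nor a finite total cost. The adjoint process grows subexponentially and satisfies a pointwise limiting-subdifferential inclusion; for continuously differentiable data it is unique. If the noise is conditionally atomless and the restarted equation is also well posed, the same adjoint process satisfies a global minimum condition after the initial time. On a finite horizon our hypothesis follows from the domination-monotonicity conditions of Niu, Moon and Meng, and for scalar states from monotonicity alone. A counterexample shows that monotonicity alone is not enough in dimension two. The results are applied to the pricing of energy storage with power limits.
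\end{abstract}

\section{Introduction}

The stochastic maximum principle describes an optimal control by means of an adjoint process and a pointwise condition on a Hamiltonian. In continuous time it was developed by Bismut \cite{Bi} and, for nonconvex control domains, by Peng \cite{Pe}. For fully coupled forward-backward systems the solvability of the state equation is itself a problem. Hu and Peng \cite{HP} solved it under monotonicity conditions, and Yu \cite{Yu} introduced the more flexible domination-monotonicity conditions. Hu, Ji and Xue \cite{HJX} proved a global maximum principle for fully coupled systems.

In discrete time, forward systems were treated by Wu and Zhang \cite{WZ} for convex control domains and by Song and Wu \cite{SW} for general ones. Song and Liu \cite{SL} considered recursive utilities under a weakened convexity assumption. For fully coupled FBS$\Delta$Es, Ji and Liu \cite{JL} obtained a maximum principle under strict monotonicity. Niu, Meng, Li and Tang \cite{NMLT} proved solvability under domination-monotonicity conditions. On this basis Niu, Moon and Meng \cite[Theorems 3.4 and 3.5]{NMM} derived necessary conditions and sufficient conditions for optimality. Their theorems are our starting point. They require a finite horizon, convex control domains and continuously differentiable data.

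Two papers on the infinite horizon are closest to ours. Ma, Li and Meng \cite{MLM} proved solvability under domination-monotonicity conditions, without a maximum principle. Chen and Zhang \cite{CZ} proved a maximum principle for differentiable data and convex domains, when the discount rate exceeds a threshold that makes both the state and the adjoint equation well posed. Some restriction is needed, since even deterministic infinite-horizon problems can be abnormal (Halkin \cite{Ha}; see \cite{AKV} for deterministic problems in discrete time).

Energy storage shows why one would like to go further. A storage unit is operated indefinitely, so its total cost need not be finite. Its power limits put kinks into the coefficients and destroy the domination conditions. The tariffs that steer it may come from a finite list.

In this paper we assume Lipschitz data (Assumption \ref{A1}) and Lipschitz well-posedness of the state equation in the space of square-summable processes (Assumption \ref{A2}). Under these two assumptions we obtain the following results.
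\begin{enumerate}
\item The maximum principle holds in normal form on a finite or infinite horizon, without discounting, for arbitrary closed control domains and nondifferentiable data (Theorem \ref{main}(a)). It covers weakly overtaking optimal controls. Nothing is assumed about the adjoint equation. For continuously differentiable data, the adjoint process is the unique solution of subexponential growth and has a bound independent of the horizon (Theorem \ref{smooth}).
\item At each positive time at which the latest noise is conditionally atomless and the restarted equation is well posed, the \emph{same} adjoint process satisfies a global minimum condition (Theorem \ref{main}(b)). If this applies at time $1$, and the data and controls are bounded in mean square, then a locally optimal control is globally optimal up to a constant independent of the horizon. In particular it minimizes the long-run average cost, without any convexity (Theorem \ref{suff}).
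\end{enumerate}
Lemma \ref{crit} gives a checkable criterion for well-posedness. On a finite horizon it contains the conditions of \cite{NMM}, with Lipschitz boundary maps as in \cite{NMLT}, and it shows that domination is superfluous for scalar states. Example \ref{ex} shows that domination cannot simply be deleted in dimension two.

Several known ideas enter the proofs. The decay estimate is a nonlinear counterpart of the decay of inverses of band matrices \cite{DMS}, and we prove it by Widman's hole-filling device \cite{Wi}. Exact penalization and smooth variational principles are standard in nonsmooth analysis \cite{BP,CLSW}; for nonsmooth multistage problems see Dentcheva and Ruszczy\'nski \cite{DR} and Mordukhovich and Sagara \cite{MS}. Weak limits in Lebesgue spaces convexify pointwise conditions \cite{MW}. We therefore pass to the limit along random subsequences, as in \cite{KS}, using the conditional Fatou lemma of Babaei, Evstigneev and Schenk-Hopp\'e \cite{BES}. The global condition comes from needle variations on events of small probability. Its weighting of the backward state by a multiplier is familiar from recursive contracts \cite{MM}.

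Section 2 formulates the problem, proves the decay estimate and the well-posedness criterion, and introduces the adjoint system. Section 3 proves the necessary and the sufficient conditions. Section 4 treats the storage problem, and Section 5 concludes.

\section{Notations and Preliminaries}

Let $N\in\{1,2,\dots,\infty\}$, $\T=\{k\in\mathbb Z:0\le k<N\}$ and $\mathbb I=\{k\in\mathbb Z:-1\le k\le N\}$. When $N=\infty$, all terminal data and conditions are omitted. Let $(\Omega,\F,\mathbb P)$ be a complete probability space with a filtration $(\F_k)_{k\ge-2}$ containing the null sets, where $\F_{-2}=\F_{-1}$ is trivial. Write $\E_k=\E[\,\cdot\,|\F_{k-1}]$. Matrices carry the Frobenius norm, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

The noise $w_k\in\R^d$ is $\F_k$-measurable, with $\E_kw_k=0$ and $\E_k[w_kw_k^\top]=I$. Put $e_k=(1,w_k^\top)^\top$ and $\Pi_k\xi=\E_k[\xi e_k^\top]$. For a square-integrable vector $\xi$ and a square-integrable $\F_{k-1}$-measurable matrix $V$,
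\begin{equation}\label{Pi}
\E_k|Ve_k|^2=|V|^2,\quad \Pi_k(Ve_k)=V,\quad \E_k\ip{\xi}{Ve_k}=\ip{\Pi_k\xi}{V},\quad |\Pi_k\xi|^2\le\E_k|\xi|^2 .
\end{equation}
A \emph{process} is a sequence $\xi=(\xi_k)$ in which $\xi_k$ is $\F_{k-1}$-measurable and square integrable. We use the following classes.
\begin{itemize}
\item $\xi$ is \emph{bounded} if $\sup_k\|\xi_k\|<\infty$, and \emph{tempered} if $\sup_ke^{-\eps k}\|\xi_k\|<\infty$ for every $\eps>0$.
\item $\ell^2_\beta$, for $\beta\ge1$, is the Hilbert space of processes with $\|\xi\|_\beta^2=\sum_k\beta^{2k}\|\xi_k\|^2<\infty$. For $\beta=1$ we write $\ell^2$ and $\|\cdot\|_{\ell^2}$.
\item $\mathbb U$, the set of admissible controls, consists of the tempered processes $(u_k)_{k\in\T}$ with $u_k\in U_k$. Each $U_k\subset\R^m$ is a nonempty closed set.
\end{itemize}
For $0<\varrho<1$, convolution with $(\varrho^{|k|})$ preserves bounded and tempered sequences. By Young's inequality it is also bounded for the norm $\|\cdot\|_\beta$ when $\beta\varrho<1$.

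The controlled system, with $x_k\in\R^n$ and $y_k\in\R^{n'}$, is
\begin{equation}\label{sys}
\left\{\begin{aligned}
&x_{k+1}=b(k,\theta_k,u_k)+\sigma(k,\theta_k,u_k)w_k,\\
&y_k=-f(k+1,\theta_k,u_k),\\
&\theta_k=(x_k,Y_k),\qquad Y_k=(y'_{k+1},z'_{k+1})=\Pi_ky_{k+1},\qquad k\in\T,\\
&x_0=\Lambda(y_0),\qquad y_N=\Phi(x_N).
\end{aligned}\right.
\end{equation}
Solutions are understood to be tempered. The costs are an initial cost $\gamma(y_0)$, running costs $l(k,\theta_k,u_k)$ and a terminal cost $\varphi(x_N)$. The problem of \cite{NMM} has $N<\infty$, $n'=n$ and $d=1$.

We treat the two boundaries as extra stages. For $k\in\T$ put
\[
a_k=(\theta_k,u_k),\quad B_k=(b,\sigma)(k,\cdot),\quad X_k=B_ke_k,\quad g_k=-f(k+1,\cdot),\quad l_k=l(k,\cdot),
\]
and let $S_k=\{(\theta,u):u\in U_k\}$. At the boundaries put
\[
\begin{aligned}
&a_{-1}=\theta_{-1}=y_0,&&X_{-1}=\Lambda,&&l_{-1}=\gamma,&&S_{-1}=\R^{n'},\\
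&a_N=\theta_N=x_N,&&g_N=\Phi,&&l_N=\varphi,&&S_N=\R^n.
\end{aligned}
\]
The cost up to time $T\in\mathbb I$ is $J_T(u)=\E\sum_{k=-1}^Tl_k(a_k)$. A \emph{finite variation} of $u^*$ is a control $u\in\mathbb U$ that differs from $u^*$ at finitely many times.

\begin{pro}\label{prob}
Find $u^*\in\mathbb U$ such that, for every finite variation $u$ of $u^*$,
\begin{equation}\label{opt}
\limsup_{T\to N}\,[J_T(u)-J_T(u^*)]\ge0 .
\end{equation}
For finite $N$, the left side means $J_N(u)-J_N(u^*)$.
\end{pro}

Such a control is called \emph{optimal}. It is \emph{locally optimal} if \eqref{opt} holds for the finite variations with $\|u-u^*\|_{\ell^2}\le\delta$, for some $\delta\in(0,1]$. For finite $N$ these are the usual notions. For $N=\infty$, minimizers of a convergent total cost are optimal. So are weakly overtaking optimal controls, which by definition satisfy \eqref{opt} for all $u\in\mathbb U$.

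\begin{ass}\label{A1}
For each fixed argument, $B_k$, $g_k$ and $l_k$ are $\F_{k-1}$-measurable, and $\Lambda$ is deterministic. There are $L\ge1$ and a tempered process $\chi\ge1$ such that, almost surely:

(i) $B_k$, $g_k$ and $\Lambda$ are $L$-Lipschitz, with $|B_k(0)|,|g_k(0)|\le\chi_k$ and $|\Lambda(0)|\le\chi_{-1}$;

(ii) $|l_k(a)-l_k(a')|\le L(\chi_k+|a|+|a'|)|a-a'|$ for $a,a'\in S_k$.

\noindent In addition, $l_k(a)$ is integrable for $a\in S_k$.
\end{ass}

For any process $a=(\theta,u)$ define the residual $\D(a)$ by
\[
\D_k(a)=\big(X_{k-1}(a_{k-1})-x_k,\ Y_k-\Pi_kg_{k+1}(a_{k+1})\big),\qquad k\in\T,
\]
together with $\D_{-1}(a)=y_0-g_0(a_0)$ and $\D_N(a)=X_{N-1}(a_{N-1})-x_N$. Then \eqref{sys} is the equation $\D(a)=0$, with $y_k=g_k(a_k)$. By \eqref{Pi},
\begin{equation}\label{band}
\|\D_k(a)-\D_k(a')\|\le L\sum_{|i-k|\le1}\|a_i-a_i'\|.
\end{equation}

\begin{ass}[Well-posedness]\label{A2}
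There is $K>0$ such that, for every $u\in\mathbb U$, the map $\theta\mapsto\D(\theta,u)-\D(0,u)$ sends $\ell^2$ onto $\ell^2$ and
\begin{equation}\label{W}
\|\theta-\theta'\|_{\ell^2}\le K\|\D(\theta,u)-\D(\theta',u)\|_{\ell^2},\qquad\theta,\theta'\in\ell^2 .
\end{equation}
\end{ass}

The system \emph{restarted at time $s$ from $\xi$} consists of the stages $k\ge s$, with $X_{s-1}(a_{s-1})$ replaced by a given square-integrable $\F_{s-1}$-measurable vector $\xi$. We say that Assumption \ref{A2} \emph{holds from time $s$} if it holds for this system with the same $K$. This property does not depend on $\xi$.

The next lemma is what makes discounting unnecessary.

\begin{lem}[Exponential decay]\label{decay}
Let $G$ map processes indexed by an interval of $\mathbb I$ to processes with the same index set. Suppose that $G$ satisfies \eqref{band} and \eqref{W} in place of $\D$. Then there are $C_0$ and $\varrho\in(0,1)$, depending only on $K$ and $L$, such that for all tempered $\theta,\theta'$,
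\begin{equation}\label{dec}
\|\theta_k-\theta_k'\|\le C_0\sum_i\varrho^{|k-i|}\|G_i(\theta)-G_i(\theta')\| .
\end{equation}
If $G(0)$ is tempered and $G-G(0)$ maps $\ell^2$ onto $\ell^2$, then $G(\theta)=h$ has exactly one tempered solution for every tempered $h$.
\end{lem}

\begin{proof}
Fix $k$ and put
\[
s_j=\sum_{|i-k|\le j}\|\theta_i-\theta_i'\|^2,\qquad t_j=\sum_{|i-k|\le j}\|G_i(\theta)-G_i(\theta')\|^2 .
\]
Let $j\ge2$. Let $\eta'$ equal $\theta'$ for $|i-k|\le j$ and zero elsewhere, and define $\eta$ from $\theta$ in the same way. By \eqref{band}, $G_i(\eta)-G_i(\eta')$ equals $G_i(\theta)-G_i(\theta')$ for $|i-k|\le j-1$, and vanishes for $|i-k|\ge j+2$. The squared norms of the remaining terms add up to at most $3L^2(s_j-s_{j-2})$. Applying \eqref{W} to $\eta,\eta'$ gives
\[
s_{j-2}\le s_j\le K^2t_{j-1}+3K^2L^2(s_j-s_{j-2}).
\]
Hence $s_{j-2}\le t_{j-1}+\vartheta s_j$, where $\vartheta=3K^2L^2/(1+3K^2L^2)<1$. Since $\theta-\theta'$ is tempered, $\vartheta^js_{2j}\to0$. Iteration gives
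\[
s_0\le\sum_{j\ge0}\vartheta^jt_{2j+1}\le\frac1{1-\vartheta}\sum_i\vartheta^{(|i-k|-1)/2}\|G_i(\theta)-G_i(\theta')\|^2 .
\]
This implies \eqref{dec} with $\varrho=\vartheta^{1/4}$, and hence uniqueness.

For existence, let $\theta^j\in\ell^2$ solve $G(\theta^j)-G(0)=(h-G(0))1_{\{k\le j\}}$. By \eqref{dec}, each sequence $(\theta_k^j)_j$ is Cauchy in $L^2$, and $\|\theta_k^j\|\le C_0\sum_i\varrho^{|k-i|}\|h_i-G_i(0)\|$. The limit is tempered and solves the equation by \eqref{band}.
\end{proof}

Under Assumptions \ref{A1} and \ref{A2}, system \eqref{sys} therefore has a unique solution for each $u\in\mathbb U$. The solution is bounded if $\chi$ and $u$ are. Let $a'=(\theta',u')$ be a solution and let $a=(\theta,u)$ be any tempered process with $u\in\mathbb U$. Applying \eqref{dec} to $\D(\cdot,u)$ and using \eqref{band}, we get
\begin{equation}\label{stab}
\|\theta_k-\theta_k'\|\le C\sum_i\varrho^{|k-i|}\big(\|\D_i(a)\|+\|u_i-u_i'\|\big),\qquad C=C(K,L).
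\end{equation}
The same holds for the restarted system if Assumption \ref{A2} holds from time $s$. A change of $\xi$ is then a residual at stage $s$. In particular, a finite variation changes $a_k$ by $O(\varrho^k)$ in $L^2$, so the upper limit in \eqref{opt} is the sum of an absolutely convergent series.

We next give a criterion for Assumption \ref{A2}. Let $n'=n$. For two state arguments and a common control value in $U_k$, let $\hat x,\hat Y,\hat y$ be the differences of the arguments, and let $\Delta$ denote the differences of the coefficients. The system is \emph{monotone} if, for a fixed sign $\varsigma\in\{1,-1\}$, the quantities
\[
Q_{-1}=-\varsigma\ip{\Delta\Lambda}{\hat y},\qquad Q_k=\varsigma\big(\ip{\Delta g_k}{\hat x}-\ip{\Delta B_k}{\hat Y}\big),\qquad Q_N=\varsigma\ip{\Delta\Phi}{\hat x}
\]
are always nonnegative. This is the monotonicity condition of \cite{NMM} with both constants equal to zero.

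\begin{lem}\label{crit}
Let Assumption \ref{A1} hold and let the system be monotone. Suppose there are $c,\rho\ge0$, with $\rho<1$ if $N=\infty$, such that one of the following holds for all $k\in\T$ and all arguments:
\begin{align*}
\text{\rm(M1)}\quad&|\Delta\Lambda|\le c\sqrt{Q_{-1}},\quad|\Delta B_k|\le\rho|\hat x|+c\sqrt{Q_k},\quad|\Delta g_k|\le\rho|\hat Y|+c(|\hat x|+\sqrt{Q_k});\\
\text{\rm(M2)}\quad&|\Delta\Phi|\le c\sqrt{Q_N},\quad|\Delta g_k|\le\rho|\hat Y|+c\sqrt{Q_k},\quad|\Delta B_k|\le\rho|\hat x|+c(|\hat Y|+\sqrt{Q_k}).
\end{align*}
Then Assumption \ref{A2} holds, and it holds from every time. If $N<\infty$ and $n=1$, monotonicity alone implies {\rm(M2)}.
\end{lem}

\begin{proof}
\emph{Step 1: An a priori estimate.} Fix $u$. After subtracting their values at $\theta=0$, we may assume that the coefficients vanish there. For $v=(x_k,y_k)_{k\ge0}\in\ell^2$ put $Y_k=\Pi_ky_{k+1}$ and
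\[
\mathcal T_k(v)=\big(g_k(a_k)-y_k,\ x_k-X_{k-1}(a_{k-1})\big).
\]
The map $\mathcal T$ is Lipschitz on $\ell^2$ and $\mathcal T(0)=0$. By \eqref{Pi}, $\varsigma\ip{\Delta\mathcal T}{\hat v}_{\ell^2}=\sum_k\E Q_k=:Q\ge0$. Under (M1),
\begin{align*}
\|\hat x_{k+1}\|&\le\rho\|\hat x_k\|+c(\E Q_k)^{1/2}+\|\Delta\mathcal T_{k+1}\|,\\
\|\hat y_k\|&\le\rho\|\hat y_{k+1}\|+c\|\hat x_k\|+c(\E Q_k)^{1/2}+\|\Delta\mathcal T_k\|.
\end{align*}
Also $\|\hat x_0\|\le c\,Q_{-1}^{1/2}+\|\Delta\mathcal T_0\|$. At the other end, $\|\hat y_N\|\le L\|\hat x_N\|+\|\Delta\mathcal T_N\|$ if $N<\infty$, and $\|\hat y_k\|\to0$ if $N=\infty$. Iterate the first inequality forward and then the second backward. Since $\sum_{0\le i\le N}\rho^i<\infty$, Young's inequality gives
\[
\|\hat v\|_{\ell^2}\le C\big(\|\Delta\mathcal T\|_{\ell^2}+\sqrt Q\big).
\]
Under (M2) the same bound follows by estimating $\hat y$ first and $\hat x$ second. As $Q\le\|\Delta\mathcal T\|_{\ell^2}\|\hat v\|_{\ell^2}$, we obtain $\|\hat v\|_{\ell^2}\le K\|\Delta\mathcal T\|_{\ell^2}$, with $K$ independent of $u$.

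\emph{Step 2: Solvability.} For $\eps>0$, the map $\varsigma\mathcal T+\eps I$ is Lipschitz and strongly monotone, hence onto. Given $h\in\ell^2$, let $\mathcal T(v_\eps)+\varsigma\eps v_\eps=h$. Step 1 gives
\[
\|v_\eps\|_{\ell^2}\le K(\|h\|_{\ell^2}+\eps\|v_\eps\|_{\ell^2}),\qquad\|v_\eps-v_{\eps'}\|_{\ell^2}\le K\|\eps v_\eps-\eps'v_{\eps'}\|_{\ell^2}.
\]
So $v_\eps$ converges as $\eps\to0$, and $\mathcal T$ is onto.

Now split a residual $h\in\ell^2$ into its forward parts $h^x_k$ and backward parts $h^y_k$, and put $e_{-1}=1$. By \eqref{Pi}, the solutions of $\D(\theta,u)=h$ are exactly the processes $\theta$ obtained from solutions of $\mathcal T_k(v)=-(h^y_{k-1}e_{k-1},h^x_k)$. The correspondence is $y_k=g_k(a_k)+h^y_{k-1}e_{k-1}$. The passage from $h$ to the new right side is an isometry, and $\|\hat\theta\|_{\ell^2}\le\|\hat v\|_{\ell^2}$. This proves Assumption \ref{A2}. The restarted system has a constant initial map, and the same proof applies to it.

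\emph{Step 3: The scalar case.} Let $n=1$ and $N<\infty$. Then $|\Delta\Phi|^2\le LQ_N$. Since $\varsigma g_k$ is nondecreasing in $x$, we can write $\Delta g_k=\varsigma\alpha\hat x+\zeta$ with $0\le\alpha\le L$ and $|\zeta|\le L|\hat Y|$. The definition of $Q_k$ gives
\[
\alpha\hat x^2\le Q_k+2L|\hat x||\hat Y|+L|\hat Y|^2 .
\]
Multiplying by $\alpha$ yields $(\alpha|\hat x|-L|\hat Y|)^2\le LQ_k+2L^2|\hat Y|^2$. Thus $|\Delta g_k|\le4L|\hat Y|+\sqrt{LQ_k}$, and (M2) holds with $\rho=4L$ and $c=L$.
\end{proof}

\begin{rem}\label{compare}
(i) For finite $N$, the last inequality in (M1) and in (M2) is automatic once $\rho,c\ge L$. In Case 1 of \cite[Assumption 2.2]{NMM}, domination and monotonicity give
\[
|\Delta\Lambda|\le\mu^{-3/2}\sqrt{Q_{-1}},\qquad|\Delta B_k|\le L|\hat x|+\mu^{-3/2}\sqrt{2Q_k}.
\]
So (M1) holds. In the same way Case 2 gives (M2). Nonlinear domination conditions have also been used in continuous time; see, for example, \cite{Wu}.

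(ii) Monotonicity is not needed for Assumption \ref{A2}. Up to the signs of its components, $\D(\theta,u)$ equals $\Psi_u(\theta)-\theta$, where $\Psi_u$ is the Picard map of \eqref{sys}. The assumption therefore holds if $\Psi_u-\Psi_u(0)$ is a contraction in an equivalent norm on $\ell^2$, uniformly in $u$. The threshold of \cite{CZ} is a condition of this kind for the variables multiplied by the square root of the discount factor.
\end{rem}

We now introduce the adjoint system. A vector $\zeta$ is a \emph{regular subgradient} of a lower semicontinuous function $\phi$ at $a$ if $\phi(a')\ge\phi(a)+\ip{\zeta}{a'-a}-o(|a'-a|)$. The \emph{limiting subdifferential} $\partial\phi(a)$ consists of the limits of regular subgradients at points $a^j\to a$ with $\phi(a^j)\to\phi(a)$. No convex hull is taken. The function $\iota_S$ is $0$ on $S$ and $+\infty$ elsewhere, and $\mathcal N_S=\partial\iota_S$. For convex functions and sets these are the objects of convex analysis.

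An \emph{adjoint process} is a process $\lambda$ with $\lambda_{-1}=r_0$, $\lambda_k=(p_k,R_k)$ for $k\in\T$, and $\lambda_N=p_N$, of the same dimensions as $\D$. We always write
\[
r_{k+1}=R_ke_k,\qquad P_k=(p'_{k+1},q'_{k+1})=\Pi_kp_{k+1}.
\]
The Hamiltonian is that of \cite{NMM}:
\[
H(k,a,P,r)=\ip{P}{B_k(a)}+\ip{r}{f(k+1,a)}+l(k,a).
\]
The adjoint system along a solution $a^*$ is
\begin{equation}\label{adj}
\left\{\begin{aligned}
(p_k,-R_k,0)&\in\partial\big(H(k,\cdot,P_k,r_k)+\iota_{S_k}\big)(a_k^*),\qquad k\in\T,\\
-r_0&\in\partial\big(\gamma+\ip{p_0}{\Lambda}\big)(y_0^*),\\
p_N&\in\partial\big(\varphi-\ip{r_N}{\Phi}\big)(x_N^*).
\end{aligned}\right.
\end{equation}
Equivalently, $0\in\partial(\cH_k^\lambda+\iota_{S_k})(a_k^*)$ for all $k\in\mathbb I$, where
\begin{align*}
\cH_k^\lambda(a)&=H(k,a,P_k,r_k)-\ip{p_k}{x}+\ip{R_k}{Y},\qquad a=(x,Y,u),\quad k\in\T,\\
\cH_{-1}^\lambda(y)&=\gamma(y)+\ip{p_0}{\Lambda(y)}+\ip{r_0}{y},\\
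\cH_N^\lambda(x)&=\varphi(x)-\ip{r_N}{\Phi(x)}-\ip{p_N}{x}.
\end{align*}

We shall use three published results.
\begin{enumerate}
\item[(F1)] \cite[8.7, 9.13, 10.10]{RW} If $\phi$ is lower semicontinuous and $\psi$ is $\eps$-Lipschitz, every element of $\partial(\phi+\psi)(a)$ is within distance $\eps$ of $\partial\phi(a)$. If $\zeta^j\in\partial\phi(a^j)$ and $(a^j,\phi(a^j),\zeta^j)\to(a,\phi(a),\zeta)$, then $\zeta\in\partial\phi(a)$.
\item[(F2)] \cite{BP}, \cite[Chapter 1, Theorem 4.2]{CLSW} Let $F$ be lower semicontinuous and bounded below on a Hilbert space, with values in $(-\infty,\infty]$. Suppose $F(a^*)<\inf F+\eta^3$, where $\eta>0$. Then there are $\bar a$ and $\bar c$ with $\|\bar c-a^*\|<\eta$ and $\|\bar a-\bar c\|<\eta$ such that $\bar a$ minimizes $F+\eta\|\cdot-\bar c\|^2$.
\item[(F3)] \cite{BES} Let $\mathcal C$ be a closed convex pointed cone in a Euclidean space, and let $\mathcal G$ be a sub-$\sigma$-field. Let $Z^j$ be integrable $\mathcal C$-valued random vectors with $\E[Z^j|\mathcal G]\to z$ a.s. Then there is a random vector $Z$ that is a.s.\ a cluster point of $(Z^j)$ and satisfies $z-\E[Z|\mathcal G]\in\mathcal C$ a.s.
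\end{enumerate}

\section{Stochastic maximum principle for the coupled FBS$\Delta$E system}

Assumptions \ref{A1} and \ref{A2} are in force until Example \ref{ex}. We perturb the state and the control together, and we penalize the residual separately at each time. Lemma \ref{decay} allows penalty coefficients that do not depend on the horizon.

Let $u^*$ be locally optimal with radius $\delta\le1$, and let $a^*$ be the corresponding solution. Put $\beta=\varrho^{-1/2}$ and
\[
\mathcal Z=\{a:\ a_k\in S_k\text{ a.s. for all }k,\ \|a-a^*\|_\beta\le\delta\},\qquad I(a)=\sum_k\E[l_k(a_k)-l_k(a_k^*)].
\]
The set $\mathcal Z$ is closed in $a^*+\ell^2_\beta$. Since $\chi$ and $a^*$ are tempered, the series $I(a)$ converges absolutely for every $a\in a^*+\ell^2_\beta$ with $a_k\in S_k$. Moreover, $I$ is Lipschitz on bounded sets of such processes.

\begin{lem}\label{pen}
There is $C_1=C_1(K,L)\ge1$ such that the tempered sequence
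\begin{equation}\label{kappa}
\kappa_k=C_1\sum_i\varrho^{|k-i|}\big(\|\chi_i\|+\|a_i^*\|\big)
\end{equation}
satisfies $I(a)+\sum_k\kappa_k\|\D_k(a)\|\ge0$ for all $a\in\mathcal Z$.
\end{lem}

\begin{proof}
Let $a=(\theta,u)\in\mathcal Z$, and let $\bar a=(\bar\theta,u)$ solve \eqref{sys}. The control equal to $u$ up to time $j$ and to $u^*$ afterwards is a finite variation within $\ell^2$-distance $\delta$ of $u^*$. By \eqref{stab}, its solution converges to $\bar a$ in $a^*+\ell^2_\beta$ as $j\to\infty$. Hence $I(\bar a)\ge0$.

Estimate \eqref{stab} also gives $\|\bar a-a^*\|_\beta\le C$. Using Assumption \ref{A1}(ii), $\chi\ge1$ and \eqref{dec}, we find
\[
I(a)\ge I(a)-I(\bar a)\ge-C\sum_i\big(\|\chi_i\|+\|a_i^*\|\big)\|\theta_i-\bar\theta_i\|\ge-\sum_k\kappa_k\|\D_k(a)\|.\qedhere
\]
\end{proof}

The next lemma expresses the cost through the Hamiltonian.

\begin{lem}\label{parts}
Let $a$ be a process with $a_k\in S_k$, let $\lambda$ be an adjoint process, and let $T\in\T$. Then
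\[
\begin{aligned}
\sum_{k\le T}\E\big[l_k(a_k)+\ip{\lambda_k}{\D_k(a)}\big]
={}&\sum_{k\le T}\E\cH_k^\lambda(a_k)\\
&-\E\ip{p_{T+1}}{X_T(a_T)}-\E\ip{r_{T+1}}{g_{T+1}(a_{T+1})}.
\end{aligned}
\]
For $T=N<\infty$ the identity holds without the last two terms.
\end{lem}

\begin{proof}
By \eqref{Pi}, $\E\ip{p_{k+1}}{X_k}=\E\ip{P_k}{B_k}$ and $\E\ip{R_k}{\Pi_kg_{k+1}}=\E\ip{r_{k+1}}{g_{k+1}}$. Substitute these identities on the left and collect the terms that contain $a_k$.
\end{proof}

We now construct approximate adjoint processes. Put $\eta_j=2^{-j}\delta/4$ for $j\ge1$.

\begin{lem}\label{approx}
For each $j$ there are $a^j\in\mathcal Z$, $c^j\in a^*+\ell_\beta^2$ and numbers $t_k^j>0$ with the following properties.

{\rm(i)} $\|c^j-a^*\|_\beta<\eta_j$ and $\|a^j-c^j\|_\beta<\eta_j$. The adjoint process $\lambda_k^j=t_k^j\D_k(a^j)$ satisfies $\|\lambda_k^j\|\le\kappa_k$.

{\rm(ii)} For all $a\in\mathcal Z$,
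\begin{equation}\label{var}
\begin{aligned}
0\le{}&I(a)-I(a^j)+\sum_k\frac{t_k^j}2\big(\|\D_k(a)\|^2-\|\D_k(a^j)\|^2\big)\\
&+\eta_j\big(\|a-c^j\|_\beta^2-\|a^j-c^j\|_\beta^2\big).
\end{aligned}
\end{equation}

{\rm(iii)} Almost surely, $\zeta_k^j:=2\eta_j\beta^{2k}(c_k^j-a_k^j)$ belongs to $\partial(\cH_k^{\lambda^j}+\iota_{S_k})(a_k^j)$ for all $k$.
\end{lem}

\begin{proof}
Choose $\tau>0$ with $\tau\sum_k\kappa_k\beta^{-k}<\eta_j^3$. On $\mathcal Z$ define
\[
F(a)=I(a)+\sum_k\kappa_k\big(\|\D_k(a)\|^2+\tau^2\beta^{-2k}\big)^{1/2},
\]
and put $F=+\infty$ elsewhere. By \eqref{band} and Lemma \ref{pen}, $F$ is continuous and nonnegative on $\mathcal Z$. Also $F(a^*)<\eta_j^3$. Take $a^j,c^j$ from (F2) and set
\[
t_k^j=\kappa_k\big(\|\D_k(a^j)\|^2+\tau^2\beta^{-2k}\big)^{-1/2}.
\]
Then (i) holds. Since the square root lies below its tangent lines, the minimality of $a^j$ gives (ii). The series in \eqref{var} converge because $t_k^j\le\kappa_k\beta^k/\tau$ and $\D(a)\in\ell_\beta^2$.

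For (iii), let $a$ differ from $a^j$ only at stage $k$, with $a_k\in S_k$ and $|a_k-a_k^j|<\delta\beta^{-k}/2$. Then $a\in\mathcal Z$, and at most three residuals change. Expand the squares in \eqref{var}, and use \eqref{band} and Lemma \ref{parts}. For some constant $M_{jk}$ this gives $\E\psi(a_k)\ge0$, where
\[
\psi(v)=\cH_k^{\lambda^j}(v)-\cH_k^{\lambda^j}(a_k^j)-\ip{\zeta_k^j}{v-a_k^j}+M_{jk}|v-a_k^j|^2 .
\]
Fix $v$ in a countable dense subset of $S_k$. Take $a_k=v$ on the $\F_{k-1}$-measurable event $\{|v-a_k^j|<\delta\beta^{-k}/2,\ \psi(v)<0\}$, and $a_k=a_k^j$ elsewhere. It follows that this event is null. By continuity, almost surely $\psi\ge0$ on a neighborhood of $a_k^j$ in $S_k$. Thus $\zeta_k^j$ is a regular subgradient.
\end{proof}

The inclusions in (iii) need not survive weak convergence of $\lambda^j$. We select pointwise cluster points instead, in a way that preserves the relations $P_k=\Pi_kp_{k+1}$.

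\begin{lem}\label{select}
Let $\lambda^j$ be adjoint processes with $\|\lambda_k^j\|\le\kappa_k$. There is an adjoint process $\lambda$ with $\|\lambda_k\|\le2(k+2)\kappa_k$ that has the following property. For each $k\ge0$, the vector $(\lambda_{-1},\dots,\lambda_k,P_k)$ is almost surely a cluster point of $(\lambda^j_{-1},\dots,\lambda^j_k,P_k^j)_j$. The entry $P_k$ is omitted when $k=N$.
\end{lem}

\begin{proof}
Put $\pi_k=((k+2)\kappa_k)^{-2}$ and $V_k^j=\E_k\sum_{i\ge k}\pi_i|\lambda_i^j|^2$. Then
\begin{equation}\label{V}
V_k^j=\pi_k|\lambda_k^j|^2+\E_kV_{k+1}^j,\qquad\pi_{k+1}|P_k^j|^2\le V_k^j .
\end{equation}
We use two elementary facts. A measurable cluster point $Z$ of random vectors $Z^j$ is attained along the measurable indices $j_i=\min\{j>j_{i-1}:|Z^j-Z|<1/i\}$. Applying this to the lower limit of one coordinate at a time shows that a pointwise bounded sequence has a measurable convergent subsequence.

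We construct, by induction on $k\ge0$, strictly increasing $\F_{k-1}$-measurable indices $(j_i)$ along which $(\lambda^j_{-1},\dots,\lambda_k^j,P_k^j,V_k^j)$ converges a.s.\ to a finite limit $(\lambda_{-1},\dots,\lambda_k,\bar P_k,V_k)$. Each sequence of indices will be a subsequence of the preceding one. For $k=0$ all these quantities are deterministic, and
\[
\pi_{-1}|\lambda_{-1}^j|^2+V_0^j\le\sum_{i\ge1}i^{-2}<2 .
\]
So an ordinary subsequence will do.

Suppose the indices have been constructed for some $k\in\T$. The vectors
\[
Z^i=\big(p_{k+1}^{j_i}e_k^\top,\ V_{k+1}^{j_i}/\pi_{k+1},\ |e_k|^2\big)
\]
lie in the closed convex pointed cone $\mathcal C=\{(\zeta,s,t):s,t\ge0,\ |\zeta|^2\le st\}$. Because the indices are $\F_{k-1}$-measurable, they can be substituted inside $\E_k$. Hence
\[
\E_kZ^i\longrightarrow z=\big(\bar P_k,\ (V_k-\pi_k|\lambda_k|^2)/\pi_{k+1},\ 1+d\big)\quad\text{a.s.}
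\]
After division by the finite $\F_{k-1}$-measurable variable $1+\sup_iV_k^{j_i}$, the $Z^i$ are integrable. So (F3) applies on $(\Omega,\F_k,\mathbb P)$. Along an $\F_k$-measurable subsequence we obtain
\[
Z^i\longrightarrow Z=\big(p_{k+1}e_k^\top,\ V_{k+1}/\pi_{k+1},\ |e_k|^2\big),\qquad z-\E_kZ\in\mathcal C .
\]
The last coordinate of $z-\E_kZ$ is zero. By the definition of $\mathcal C$, its first block is zero as well. Therefore
\begin{equation}\label{link}
\bar P_k=\Pi_kp_{k+1},\qquad\pi_k|\lambda_k|^2+\E_kV_{k+1}\le V_k .
\end{equation}
By \eqref{V}, $\lambda_{k+1}^j$ and $P_{k+1}^j$ are pointwise bounded along the new subsequence. One more measurable extraction completes the induction.

Taking expectations in \eqref{link} and summing gives $\sum_k\pi_k\|\lambda_k\|^2\le2$. For finite $N$ we also use $V_N=\pi_N|\lambda_N|^2$. This proves the bound on $\lambda$.
\end{proof}

We can now prove the main result.

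\begin{thm}[Necessary Stochastic Maximum Principle]\label{main}
Let $N\le\infty$, let Assumptions \ref{A1} and \ref{A2} hold, and let $u^*$ be locally optimal for Problem \ref{prob}. Then there is a tempered adjoint process $\lambda$, with $\|\lambda_k\|\le2(k+2)\kappa_k$ for $\kappa_k$ as in \eqref{kappa}, that has both of the following properties.

{\rm(a)} The adjoint system \eqref{adj} holds almost surely.

{\rm(b)} Let $1\le s<N$. Suppose that Assumption \ref{A2} holds from time $s$, and that the conditional law of $w_{s-1}$ given $\F_{s-2}$ is almost surely atomless. For any finite variation $u$ of $u^*$, let $\tilde a$ solve the system restarted at time $s$ from $x_s^*$ with control $u$, and put $\tilde y_s=g_s(\tilde a_s)$. Then
\begin{equation}\label{glob}
\E_s\sum_{k\ge s}\big[l_k(\tilde a_k)-l_k(a_k^*)\big]\ge\ip{r_s}{\tilde y_s-y_s^*}\qquad\text{a.s.}
\end{equation}
\end{thm}

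\begin{proof}
Take $a^j,c^j,\lambda^j$ from Lemma \ref{approx} and $\lambda$ from Lemma \ref{select}.

\emph{Step 1: The adjoint system.} Since $\sum_j\eta_j<\infty$, we have $a_k^j\to a_k^*$ and $\zeta_k^j\to0$ almost surely, along the whole sequence. Fix $k$, and fix $\omega$ outside a null set. By Lemma \ref{select}, there is a subsequence along which all the multipliers occurring in $\cH_k^{\lambda^j}$ converge to those in $\cH_k^\lambda$. Along it, the Lipschitz constant of $\cH_k^{\lambda^j}-\cH_k^\lambda$ tends to zero. Lemma \ref{approx}(iii) and the first part of (F1) give
\[
\operatorname{dist}\big(0,\partial(\cH_k^\lambda+\iota_{S_k})(a_k^j)\big)\longrightarrow0 .
\]
The function $\cH_k^\lambda$ is continuous on $S_k$, so the second part of (F1) proves (a).

\emph{Step 2: Variation on an event.} Let $s$ and $u$ be as in (b), and fix $j$. Let $\tilde a^j$ solve the system restarted from $x_s^j$ with control $u$. With norms taken over the stages $k\ge s$, estimate \eqref{stab} gives
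\begin{equation}\label{tail}
\|\tilde a-a^*\|_\beta<\infty,\qquad\|\tilde a^j-\tilde a\|_\beta\le C\eta_j .
\end{equation}
For $A\in\F_{s-1}$, let $a^A$ equal $\tilde a^j$ on $A$ at the stages $k\ge s$, and $a^j$ otherwise. Since $\|a^j-a^*\|_\beta\le\delta/2$, we have $a^A\in\mathcal Z$ whenever $\mathbb P(A)$ is small enough.

Put $\Delta^j=g_s(\tilde a_s^j)-g_s(a_s^j)$. Compared with those of $a^j$, the residuals of $a^A$ change as follows.
\begin{itemize}
\item The backward part of $\D_{s-1}$ changes by $-\Pi_{s-1}(1_A\Delta^j)$.
\item The backward part of $\D_s$, and all $\D_k$ with $k>s$, are multiplied by $1_{A^c}$.
\item All other components are unchanged. For the forward part of $\D_s$ this is because $\tilde x_s^j=x_s^j$.
\end{itemize}
Thus \eqref{var} and \eqref{Pi} give, for small $\mathbb P(A)$,
\begin{equation}\label{spike}
\E[1_A\Xi^j]\ge-\tfrac12t_{s-1}^j\|\Pi_{s-1}(1_A\Delta^j)\|^2,
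\end{equation}
where $\Xi^j$ is the integrable random variable
\[
\Xi^j=\E_s\sum_{k\ge s}\big[l_k(\tilde a_k^j)-l_k(a_k^j)+\eta_j\beta^{2k}|\tilde a_k^j-c_k^j|^2\big]-\ip{r_s^j}{\Delta^j}.
\]

\emph{Step 3: Removing the quadratic term.} Partition $[-1,1]^d$ into $M^d$ cubes of side $2/M$. Let $\Omega_i$ be the event that $w_{s-1}/(1+|w_{s-1}|)$ lies in the $i$th cube, and put
\[
\mu_M=\max_i\E_{s-1}\big[1_{\Omega_i}|e_{s-1}|^2\big]\le1+d .
\]
For a finite atomless measure on a compact metric space, the mass of a set tends to zero uniformly with its diameter. Apply this to the conditional law weighted by $|e_{s-1}|^2$. We get $\mu_M\to0$ a.s., and hence $\max_i\mathbb P(\Omega_i)\le\E\mu_M\to0$.

Now let $A\in\F_{s-1}$ be arbitrary. For large $M$, \eqref{spike} applies to every $A\cap\Omega_i$. The conditional Cauchy--Schwarz inequality gives
\[
|\Pi_{s-1}(1_{A\cap\Omega_i}\Delta^j)|^2\le\mu_M\,\E_{s-1}\big[1_{\Omega_i}|\Delta^j|^2\big].
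\]
Summing over $i$, we get $\E[1_A\Xi^j]\ge-\frac12t_{s-1}^j\E[\mu_M|\Delta^j|^2]$. The right side tends to zero as $M\to\infty$. Since $\Xi^j$ is $\F_{s-1}$-measurable, $\Xi^j\ge0$ a.s.

\emph{Step 4: Passage to the limit.} By \eqref{tail}, Lemma \ref{approx}(i) and Assumption \ref{A1}(ii), the conditional expectation in $\Xi^j$ differs from the left side of \eqref{glob} by $O(\eta_j)$ in $L^1$. Likewise $\|\Delta^j-(\tilde y_s-y_s^*)\|=O(\eta_j)$. Both therefore converge almost surely. Finally, $r_s=R_{s-1}e_{s-1}$ is almost surely a cluster point of $(r_s^j)$. So $\Xi^j\ge0$ implies \eqref{glob}.
\end{proof}

The variation $u$ in \eqref{glob} need not be small, so the condition is informative even for finite control sets. For example, suppose that $b$ and $\sigma$ do not depend on the control at time $s$. Changing only $u_s$ then leaves $\tilde\theta=\theta^*$, and \eqref{glob} says that $u_s^*$ minimizes $H(s,\theta_s^*,\cdot,P_s,r_s)$ over all of $U_s$.

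For differentiable data, subexponential growth serves as a transversality condition that determines the adjoint process.

\begin{thm}\label{smooth}
In the setting of Theorem \ref{main}, suppose that all coefficients and costs are continuously differentiable. Then \eqref{adj} consists of the adjoint equation
\begin{equation}\label{adjs}
\left\{\begin{aligned}
&r_{k+1}=-H_y(k)-H_z(k)w_k,&&p_k=H_x(k),\\
&r_0=-\gamma_y(y_0^*)-\Lambda_y(y_0^*)^\top p_0,&&p_N=\varphi_x(x_N^*)-\Phi_x(x_N^*)^\top r_N,
\end{aligned}\right.
\end{equation}
and the condition $-H_u(k)\in\mathcal N_{U_k}(u_k^*)$. The derivatives of $H$ are evaluated at $(k,a_k^*,P_k,r_k)$. Equation \eqref{adjs} has exactly one tempered solution, and
\[
\|\lambda_k\|\le C\sum_i\varrho_1^{|k-i|}\|\nabla_\theta l_i(a_i^*)\|,
\]
where $C$ and $\varrho_1\in(0,1)$ depend only on $K$ and $L$. In particular, $\lambda$ is bounded if $\chi$ and $u^*$ are.
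\end{thm}

\begin{proof}
The first assertion follows from $\partial(\phi+\iota_S)=\nabla\phi+\mathcal N_S$ for $\phi$ of class $C^1$. Theorem \ref{main} supplies a tempered solution.

Let $\cA$ be the linearization of $\D(\cdot,u^*)$ at $\theta^*$, formed from the Jacobians of the coefficients. Its adjoint on $\ell^2$ is given by $(\cA^*\lambda)_k=\nabla_\theta(\cH_k^\lambda-l_k)(a_k^*)$. This formula defines $\cA^*$ on all processes, and $\cA^*$ satisfies \eqref{band}. Equation \eqref{adjs} reads $(\cA^*\lambda)_k=-\nabla_\theta l_k(a_k^*)$.

Let $h\in\ell^2$, and let $\theta^\eps$ be the tempered solution of $\D(\theta^\eps,u^*)=\eps h$. By \eqref{dec}, $\xi^\eps=(\theta^\eps-\theta^*)/\eps$ satisfies $\|\xi^\eps\|_{\ell^2}\le K'\|h\|_{\ell^2}$ with $K'=K'(K,L)$. We have $\cA_\eps\xi^\eps=h$, where $\cA_\eps$ is formed from the Jacobians averaged over the segments $[\theta_k^*,\theta_k^\eps]$. These averages are uniformly bounded and converge in probability as $\eps\to0$. So $\cA_\eps^*h\to\cA^*h$ in $\ell^2$ by dominated convergence. From
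\[
\|h\|_{\ell^2}^2=\ip{\cA_\eps^*h}{\xi^\eps}_{\ell^2}\le K'\|\cA_\eps^*h\|_{\ell^2}\|h\|_{\ell^2}
\]
we obtain $\|h\|_{\ell^2}\le K'\|\cA^*h\|_{\ell^2}$. Lemma \ref{decay} with $G=\cA^*$ now gives uniqueness and the bound.
\end{proof}

For convex $U_k$, the normal cone condition reads $\ip{H_u(k)}{u-u_k^*}\ge0$ for $u\in U_k$. With Remark \ref{compare}(i), this recovers \cite[Theorem 3.4]{NMM} for Lipschitz $\Lambda$ and $\Phi$, which the solvability theorem used there requires. Our closedness assumption loses nothing in that setting. Indeed, $J_N$ is continuous, and $U_k$-valued controls are dense among those with values in the closures.

We turn to sufficient conditions. Part (i) below is the classical convexity argument and contains \cite[Theorem 3.5]{NMM}. Parts (ii) and (iii) use no convexity.

\begin{thm}[Sufficient Maximum Principle]\label{suff}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $u^*\in\mathbb U$ be any control, with solution $a^*$.

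{\rm(i)} Suppose that a tempered $\lambda$ satisfies \eqref{adj}, that each $U_k$ is convex, and that each $\cH_k^\lambda$ is almost surely convex on $S_k$. Then $u^*$ is optimal.

{\rm(ii)} Let $N\ge2$, let Assumption \ref{A2} hold from time $1$, and let $\|\chi_k\|,\|u_k^*\|\le M$ for all $k$. Suppose that, for some square-integrable $r_1$, \eqref{glob} holds with $s=1$ for all finite variations. Then every $u\in\mathbb U$ with $\sup_k\|u_k\|\le M$ satisfies
\begin{equation}\label{regret}
J_T(u^*)\le J_T(u)+C\qquad\text{for all }T\in\mathbb I,
\end{equation}
where $C$ depends only on $K$, $L$, $M$ and $\|r_1\|$. If $N=\infty$, then $u^*$ minimizes $\limsup_{T\to\infty}J_T/T$ over all bounded controls.

{\rm(iii)} In {\rm(ii)}, the hypothesis \eqref{glob} holds whenever $u^*$ is locally optimal and the law of $w_0$ is atomless. In that case $C$ depends only on $K$, $L$ and $M$.
\end{thm}

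\begin{proof}
(i) By convexity, \eqref{adj} says that $a_k^*$ minimizes $\cH_k^\lambda$ on $S_k$. Let $a$ be the solution for a finite variation $u$. For finite $N$, Lemma \ref{parts} gives $J_N(u)\ge J_N(u^*)$. For $N=\infty$ it gives
\[
J_T(u)-J_T(u^*)\ge-\E\ip{p_{T+1}}{x_{T+1}-x_{T+1}^*}-\E\ip{r_{T+1}}{y_{T+1}-y_{T+1}^*}.
\]
The right side tends to zero, because $\lambda$ is tempered and $\|a_k-a_k^*\|=O(\varrho^k)$.

(ii) Let $a$ be the solution for $u$. By \eqref{dec}, $a$ and $a^*$ are bounded in terms of $K,L,M$. So the costs at the stages $-1$ and $0$ differ by at most $C$, and we may assume $T\ge1$.

Restart the system at time $1$ from $x_1^*$, with the control equal to $u$ up to time $T$ and to $u^*$ afterwards. Its solution $\tilde a$ is also bounded in terms of $K,L,M$. Estimate \eqref{stab} for the restarted system gives
\[
\|\tilde a_k-a_k\|\le C(\varrho^k+\varrho^{T-k})\quad(1\le k\le T),\qquad\|\tilde a_k-a_k^*\|\le C\varrho^{k-T}\quad(k>T).
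\]
Summing these bounds and using Assumption \ref{A1}(ii) and \eqref{glob}, we get
\[
J_T(u)-J_T(u^*)\ge\sum_{k\ge1}\E[l_k(\tilde a_k)-l_k(a_k^*)]-C\ge-\|r_1\|\,\|\tilde y_1-y_1^*\|-C .
\]
This proves \eqref{regret}. Since $M$ may be enlarged, division by $T$ gives the last assertion.

(iii) Apply Theorem \ref{main}(b) with $s=1$. The bound on $C$ follows from $\|r_1\|=\|R_0\|\le4\kappa_0$ and \eqref{kappa}.
\end{proof}

For $n=n'=1$ and $N<\infty$, Lemma \ref{crit} and Theorem \ref{main} give the maximum principle for every monotone system satisfying Assumption \ref{A1}. This is false for $n=2$, even when the state is unique and depends on the control in a Lipschitz way.

\begin{exa}\label{ex}
Let $N=n=n'=m=2$ and $U_k=\R^2$. Let $w_0,w_1$ be independent standard normal variables generating the filtration. Let $\alpha$ be a function of $w_0$ that is uniform on $(0,1)$. Let $O$ be the rotation by $\pi/2$ and let $\nu$ be a unit vector. Set
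\begin{gather*}
b(0,\cdot)=x,\quad b(1,\cdot)=x+Oy'+\alpha u,\quad\sigma=0,\quad f=-y',\quad\Lambda=0,\quad\Phi(x)=-(1-\alpha)Ox,\\
\gamma=0,\qquad l=\tfrac12|u|^2,\qquad\varphi(x)=\tfrac12|x-2\nu|^2 .
\end{gather*}
All $Q_k$ vanish, so the system is monotone.

Any solution has $x_0=x_1=0$, and $x_2$ is $\F_0$-measurable. Hence $y_2'=-(1-\alpha)Ox_2$ and $x_2=(1-\alpha)x_2+\alpha u_1$. So there is exactly one solution, it has $x_2=u_1$, and it is a Lipschitz function of the control. The optimal control is $u^*=(0,\nu)$.

Multiply the costs by a constant $c\ge0$, and consider an integrable solution of \eqref{adjs}. We find $r_0=r_1=0$, $r_2=Op_2'$ and
\[
p_2=-c\nu+(1-\alpha)p_2',\qquad p_1=p_2',\qquad p_0=\E p_1 .
\]
Thus $p_2$ is $\F_0$-measurable and equals $-c\nu/\alpha$. This is not integrable if $c>0$. If $c=0$, all multipliers vanish. So there is no integrable adjoint process, even in Fritz John form.
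\end{exa}

\section{Application to energy storage with power limits}

\subsection{Problem Background and Modeling Motivation}

A storage operator responds to a tariff $u_k$ set by a grid operator. Let $x_k$ be the deviation of the stored energy from its nominal level, and let $v_k\in[-1,1]$ be the charging power. With scalar noise and a given $x_0$,
\begin{equation}\label{st1}
x_{k+1}=Ax_k+v_k+(\sigma_1x_k+\sigma_2v_k)w_k,\qquad k\ge0 .
\end{equation}
Leakage is expressed by the condition $A^2+\sigma_1^2<1$. In each period the storage operator pays
\[
u_kv_k+\tfrac12v_k^2+\tfrac12c_1\operatorname{dist}(x_k,[-1,1])^2,\qquad c_1>0 .
\]
The last term penalizes leaving the safe range. Let $\sat$ be the projection onto $[-1,1]$. We model the response by the first-order conditions of this convex problem:
\begin{equation}\label{st2}
\begin{aligned}
&y_k=Ay'_{k+1}+\sigma_1z'_{k+1}+c_1(x_k-\sat x_k),\\
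&v_k=\sat s_k,\qquad s_k=-(y'_{k+1}+\sigma_2z'_{k+1}+u_k).
\end{aligned}
\end{equation}

\subsection{Reformulation as an Undiscounted Control Problem}

The grid operator chooses $u_k$ from a nonempty closed set $U_k\subset\R$ and wants $v_k$ to follow a bounded process $\bar v$. This is Problem \ref{prob} for the system \eqref{st1}--\eqref{st2}, with $N=\infty$, $\gamma=0$ and
\[
l=\tfrac12(\sat s-\bar v_k)^2+\tfrac12c_2u^2,\qquad c_2>0 .
\]
Define $\Theta(m,t)=\{1\}$ for $|t|<1$ and $\Theta(m,t)=\{0\}$ for $|t|>1$. For $|t|=1$, let $\Theta(m,t)=[0,1]$ if $mt\le0$, and $\Theta(m,t)=\{0,1\}$ if $mt>0$.

\begin{thm}
Let $A^2+\sigma_1^2<1$. Every admissible tariff determines a unique tempered solution of \eqref{st1}--\eqref{st2}. If $u^*$ is locally optimal, there are tempered processes $p$ and $r$, with $r_0=0$, that have the following property. Put $m_k=p'_{k+1}+\sigma_2q'_{k+1}+v_k^*-\bar v_k$. Almost surely there are $\alpha_k\in\Theta(m_k,s_k^*)$ and $\alpha_k'\in\Theta(r_k,x_k^*)$ such that
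\[
\left\{\begin{aligned}
&p_k=Ap'_{k+1}+\sigma_1q'_{k+1}-c_1(1-\alpha_k')r_k,\\
&r_{k+1}=Ar_k+\alpha_km_k+(\sigma_1r_k+\sigma_2\alpha_km_k)w_k,\\
&\alpha_km_k-c_2u_k^*\in\mathcal N_{U_k}(u_k^*).
\end{aligned}\right.
\]
If in addition $u^*$ is bounded and the law of $w_0$ is atomless, then $u^*$ minimizes the long-run average cost over all bounded tariffs.
\end{thm}

\begin{proof}
Assumption \ref{A1} holds with bounded $\chi$. With $\varsigma=1$,
\[
Q_k=c_1\hat x\,\Delta(x-\sat x)+\Delta v\,\Delta s\ge|\Delta v|^2 .
\]
Put $\rho=(A^2+\sigma_1^2)^{1/2}<1$. Then $|\Delta B_k|\le\rho|\hat x|+(1+\sigma_2^2)^{1/2}\sqrt{Q_k}$ and $|\Delta g_k|\le\rho|\hat Y|+c_1|\hat x|$. Since $\Lambda$ is constant, (M1) holds. So Lemmas \ref{decay} and \ref{crit}, Theorem \ref{main} and Theorem \ref{suff}(iii) apply.

It remains to write out \eqref{adj}. In the linear coordinates $(x,s,z',u)$, the function $H+\iota_{S_k}$ is a $C^1$ function plus
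\[
c_1r_k\sat x+h(\sat s)+\iota_{U_k}(u),\qquad h(v)=(p'_{k+1}+\sigma_2q'_{k+1})v+\tfrac12(v-\bar v_k)^2 .
\]
The limiting subdifferential of a sum of functions of separate variables is the product of their subdifferentials \cite[10.5]{RW}. For any $C^1$ function $h$, comparing the one-sided slopes at $t=\pm1$ gives $\partial(h\circ\sat)(t)=m\,\Theta(m,t)$, where $m=h'(\sat t)$. Returning to the coordinates $(x,y',z',u)$ yields the three displayed relations.
\end{proof}

This model does not satisfy the domination conditions of \cite{NMM}, even on a finite horizon. An increment of $y'$ alone gives $Q_k=0$ in the saturated region, although the same increment changes $b$ elsewhere. This excludes their Case 1. An increment of $x$ alone inside $(-1,1)$ excludes Case 2 in the same way.

\section{Conclusion}

For fully coupled FBS$\Delta$Es with Lipschitz data, Lipschitz well-posedness under square-summable perturbations is enough for a maximum principle in normal form. The horizon may be infinite, the cost undiscounted, the coefficients nondifferentiable and the control domains nonconvex. With conditionally atomless noise and a well-posed restarted system, the same adjoint process also gives a global condition. On a finite horizon, monotonicity alone suffices for scalar states but not in dimension two.

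Two questions remain open. For nondifferentiable data, our bound on the adjoint process contains a factor $k+2$ that is absent in the differentiable case, and we have not shown that it can be removed. We also do not know which optimality condition should replace \eqref{adj} for ill-posed monotone systems such as Example \ref{ex}.

\end{document}
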